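# Default Logic, Treewidth, and Few Subpowers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the time to decide whether a default theory has a consistent extension depends on the treewidth $k$ of its semi-primal graph. Formulas are primitive positive over a finite constraint language $\Gamma$ on a finite domain. They come with their truth tables, which is no restriction in the propositional case. Let $\mathrm{rel}(k)$ count the nonempty $k$-ary relations definable in $\Gamma$, and let $\mathrm{ch}(k)$ count their chains. We give linear-time algorithms with parameter dependence $\mathrm{ch}(O(k))$ for Reiter's defaults and $2^{\mathrm{rel}(O(k))}$ for disjunctive defaults. Assuming FPT ≠ W[1], neither $O(k)$ can be replaced by $o(k)$, except for the trivial languages in which a constant assignment satisfies every formula. The optimal dependence is thus a tower of height one, two, or three over a polynomial. Disjunction adds one level, and the absence of an edge polymorphism adds another. In particular, under the same assumption, propositional disjunctive default logic needs triple exponential time, even on an NP-complete fragment.

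## 1 Introduction

Default logic, introduced by Reiter [24], formalizes reasoning with rules that admit exceptions. A default $\alpha:\beta\,/\,\gamma$ adds the conclusion $\gamma$ to our beliefs once $\alpha$ has been derived, provided that $\beta$ is consistent with everything we end up believing. The resulting sets of beliefs are the *extensions* of the theory. Gelfond et al. [14] added *disjunctive defaults*, which require belief in one of several conclusions. The problems Ext and DExt ask whether an ordinary or a disjunctive theory, respectively, has a consistent extension. Both are $\Sigma^p_2$-complete for propositional theories [9, 15]. The classical complexity of Ext has also been classified for Boolean fragments [4, 6].

Small treewidth makes Ext tractable. Meier et al. [22] derived this from Courcelle's theorem. Fichte, Hecher, and Schindler [12] then gave an explicit dynamic programming (DP) algorithm that is triple exponential in the treewidth of the semi-primal graph. They asked whether this bound can be improved, and they expected their approach to extend to disjunctive defaults.

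Behind these questions lies a more basic one: what determines the height of the tower? For quantified Boolean formulas it is the number of quantifier blocks [11, 20], and a similar pattern holds for choosability problems [21]. The polynomial hierarchy does not explain everything, however. Normal logic programs cost more than satisfiability [17], modal depth produces towers [1], and Foucaud et al. [13] found NP-complete graph problems with double exponential lower bounds. We show that for default logic the answer is given by the ordered set of relations that the underlying formulas can define.

*Contributions.* We consider defaults built from primitive positive formulas over an arbitrary finite constraint language $\Gamma$, given with their truth tables. We exclude the trivial languages, for which an extension always exists. We solve Ext in time $\mathrm{ch}(O(k))\cdot\|D\|$ and DExt in time $2^{\mathrm{rel}(O(k))}\cdot\|D\|$ (Theorems 1 and 2). If FPT ≠ W[1], both bounds are optimal for every such $\Gamma$, up to the constant in $O(k)$ (Theorems 3 and 4). Combined with the theory of few subpowers [2, 3], this gives the following optimal dependence on $k$.

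| Formulas | Ext | DExt |
|---|---|---|
| affine | $2^{\Theta(k^2)}$ | $2^{2^{\Theta(k^2)}}$ |
| Krom (2-CNF) | $2^{\Theta(k^2\log k)}$ | $2^{2^{\Theta(k^2)}}$ |
| nontrivial $\Gamma$ with an edge polymorphism | $2^{k^{\Theta(1)}}$ | $2^{2^{k^{\Theta(1)}}}$ |
| every other nontrivial $\Gamma$; Horn; all propositional formulas | $2^{2^{\Theta(k)}}$ | $2^{2^{2^{\Theta(k)}}}$ |

So the third exponential in [12] can be removed for Reiter's defaults, while for disjunctive defaults it is sufficient and, conditionally, necessary. The lower bound already holds for Horn theories with a single disjunctive default, where the problem is NP-complete.

We do not assume the Exponential Time Hypothesis, for which a refutation has recently been claimed (see [8]). Other running-time lower bounds from FPT ≠ W[1] appear in [23].

## 2 Default Logic over Constraint Languages

Fix a finite set $A$ and a finite set $\Gamma$ of nonempty relations on $A$. All hidden constants may depend on $\Gamma$. A *$\Gamma$-formula* is built from the relations of $\Gamma$ and equality by conjunction and existential quantification. The empty conjunction is $\top$. For $A=\{0,1\}$ this is the setting of Chapdelaine, Hermann, and Schnoor [6].

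We write $\mathrm{Vars}(f)$ for the free variables of $f$. The *table* of $f$ is the set of its satisfying assignments on $\mathrm{Vars}(f)$. Entailment and consistency refer to assignments into $A$, and $\mathrm{Th}(X)$ is the set of first-order consequences of $X$.

Evaluating one $\Gamma$-formula is a classical constraint satisfaction problem. To keep this cost apart, we assume that *each input formula comes with its table*, and the input size $\|D\|$ counts both. This only strengthens our lower bounds. For propositional theories of treewidth $k$, the tables can be computed at a cost of $2^{O(k)}$ per input symbol.

**Definition 1** ([14, 24]). A *default* is an expression
$$\alpha:\beta_1,\dots,\beta_p\;/\;\gamma_1\mid\dots\mid\gamma_q\qquad(p,q\ge1),$$
whose *prerequisite* $\alpha$, *justifications* $\beta_i$, and *conclusions* $\gamma_j$ are $\Gamma$-formulas. A *theory* $D$ is a finite set of defaults. It is *ordinary* if always $q=1$.

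A deductively closed set $F$ is *$E$-closed* if it contains a conclusion of every default whose prerequisite is in $F$ and each of whose justifications is consistent with $E$. An *extension* is a consistent set $E$ that is minimal among the $E$-closed sets.

We abbreviate $\alpha:\top/\gamma$ by $\alpha/\gamma$. A fact $f$ can be written as $\top/f$, so we need no separate knowledge base. In an ordinary theory, intersections of $E$-closed sets are $E$-closed, and hence an extension $E$ lies in every $E$-closed set.

**Example 1.** The propositional theory $\{\top/\,a\vee b\}$ has the single extension $\mathrm{Th}(a\vee b)$. The theory $\{\top/\,a\mid b\}$ has the two extensions $\mathrm{Th}(a)$ and $\mathrm{Th}(b)$.

We describe extensions by sets $X,Y$ of conclusions, where different occurrences of a formula count as different conclusions. Such a set is *full* if it contains every conclusion that it entails. Following the three states of a default in [12], a *$(Y,X)$-witness* for a default is one of the following:

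- its prerequisite, if $Y$ does not entail it;
- one of its justifications that is inconsistent with $X$;
- one of its conclusions that belongs to $Y$.

Statements marked with ⋆ are proved in the appendix.

**Lemma 1 (⋆).** The extensions correspond bijectively, via $E=\mathrm{Th}(X)$, to the satisfiable full sets $X$ such that

1. every default has an $(X,X)$-witness, and
2. there is no full $Y\subsetneq X$ for which every default has a $(Y,X)$-witness.

The next lemma is a form of Reiter's construction by stages.

**Lemma 2 (⋆).** An ordinary theory $D$ has an extension if and only if there are $G\subseteq D$ and $\tau:G\to\mathbb Q$ such that, for the set $X$ of conclusions of $G$:

1. $X$ is satisfiable, and every default has an $(X,X)$-witness;
2. each justification of each $d\in G$ is consistent with $X$;
3. the prerequisite of each $d\in G$ follows from the conclusions of the $d'\in G$ with $\tau(d')<\tau(d)$.

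The problem DExt($\Gamma$) asks whether a given theory has an extension, and Ext($\Gamma$) is its restriction to ordinary theories.

Call $\Gamma$ *trivial* if there is $a\in A$ such that every relation of $\Gamma$ contains $(a,\dots,a)$. In that case all $\Gamma$-formulas have a common model, so no justification is ever a witness. By Lemma 1, a minimal full set that provides witnesses for all defaults yields an extension. From now on $\Gamma$ is nontrivial. In particular, $|A|\ge2$.

## 3 Passing Relations along Tree Decompositions

Two parts of a theory that share few variables affect each other's consequences only through the relations they impose on those variables. In this section we make this precise and count the relations that can occur.

**Tree Decompositions.** A *tree decomposition* (TD) of a graph is a tree whose nodes $t$ have *bags* $\chi(t)$ of vertices. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD.

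The *semi-primal graph* [12] of $D$ has the defaults and the free variables as vertices. For each formula $f$ of a default $d$, the set $\{d\}\cup\mathrm{Vars}(f)$ is a clique, and there are no other edges. Throughout, $k$ denotes the treewidth of this graph.

In time $2^{O(k)}\|D\|$ we can compute a TD with bags of size at most $w=2k+2$ [19]. Every clique lies in a bag. After copying nodes, we may therefore assume that:

- the tree is rooted, and each node has at most two children;
- each formula occurrence $f$ of a default $d$ is *carried* by one node whose bag contains $\{d\}\cup\mathrm{Vars}(f)$;
- each node carries at most one occurrence.

Let $V_t$ be the set of variables in $\chi(t)$.

**Messages.** Let $X$ be a set of conclusions. Let $[t]_X$ be the formula carried by $t$ if it belongs to $X$, and $\top$ otherwise. For adjacent nodes $s\sim t$ we consider relations $m_{s\to t}$ on $V_s\cap V_t$ and $B_t$ on $V_t$ with
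$$m_{s\to t}=\pi_{V_s\cap V_t}\Big([s]_X\wedge\bigwedge_{u\sim s,\;u\ne t}m_{u\to s}\Big),\qquad B_t=[t]_X\wedge\bigwedge_{s\sim t}m_{s\to t},\tag{1}$$
where $\pi$ denotes projection. This is the classical semijoin method [25].

**Lemma 3.** System (1) has exactly one solution. In it, $B_t$ is the projection of the models of $X$ to $V_t$. All messages are definable by $\Gamma$-formulas, and they are nonempty if $X$ is satisfiable.

*Proof.* Different branches at a node $s$ share only variables of $V_s$. Induction on the size of the $s$-side of the edge $st$ therefore shows that (1) forces $m_{s\to t}$ to be the projection of the conjunction of those members of $X$ that are carried on this side. The same argument at $t$ gives the claim on $B_t$. ∎

Thus $B_t$ tells us whether $X$ entails the formula carried by $t$, and whether $X$ is consistent with it.

**Relations and Chains.** Let $L_n$ be the set of nonempty $n$-ary relations definable by $\Gamma$-formulas. A *chain* of length $h\geq 0$ is a sequence $A^n=R^0\supsetneq R^1\supsetneq\dots\supsetneq R^h$ in $L_n$. We let $\mathrm{rel}(n)=|L_n|$, and we let $\mathrm{ch}(n)$ be the number of chains in $L_n$.

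**Lemma 4 (⋆).** We have $2^{\Omega(n\log n)}\le\mathrm{rel}(n)\le\mathrm{ch}(n)\le2^{2^{O(n)}}$. Both functions $F\in\{\mathrm{rel},\mathrm{ch}\}$ satisfy

1. $F(a)F(b)\le F(a+b)$, and
2. $F(n+1)\le F(n)^{O(1)}$ for $n\ge|A|$.

In particular, $F$ is nondecreasing and $2^{O(n)}F(n)^{O(1)}\le F(O(n))$.

A *polymorphism* of $\Gamma$ is an operation on $A$ that, applied coordinatewise, preserves every relation of $\Gamma$. For $m\ge2$, an *$m$-edge* operation is an $(m+1)$-ary operation $e$ with
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
and with $e(x,\dots,x,y,x,\dots,x)=x$ whenever $y$ stands at a position $\ge4$. Berman et al. [3] proved that $\log\mathrm{rel}(n)$ is polynomially bounded ("few subpowers") if $\Gamma$ has an edge polymorphism, and exponential otherwise. We need the following version of their theorem.

**Proposition 1 (⋆).**

1. If $\Gamma$ has an $m$-edge polymorphism, then $\log\mathrm{ch}(n)=O(n^m)$. For $n\ge2$, the members of $L_n$ can be listed, with tables and defining formulas, in time $\mathrm{rel}(n)^{O(1)}$.
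2. If $\Gamma$ has no edge polymorphism, then $\mathrm{rel}(n)$ and $\mathrm{ch}(n)$ are both $2^{2^{\Theta(n)}}$.

**Example 2.** The affine, Krom, and Horn relations are each generated by a finite Boolean language.

*Affine.* There are $2^{\Theta(n^2)}$ affine subspaces. A maximal chain is given by $n$ equations and has $2^n$ subchains. So $\log\mathrm{rel}(n)$ and $\log\mathrm{ch}(n)$ are both $\Theta(n^2)$.

*Krom.* A relation is determined by which of the $O(n^2)$ clauses it entails, and a chain by the step at which each clause becomes entailed. None of the $\binom n2$ clauses $\neg z_i\vee\neg z_j$ follows from the others, so they can be added in any order. Hence $\log\mathrm{rel}(n)=\Theta(n^2)$ and $\log\mathrm{ch}(n)=\Theta(n^2\log n)$.

*Horn.* Consider the clauses $\bigvee_{i\in T}\neg z_i$ with $|T|=\lfloor n/2\rfloor$. The indicator vector of $T$ falsifies only the clause for $T$. Hence $\mathrm{rel}(n)$ is double exponential.

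## 4 Computing Extensions

Both algorithms guess the messages arriving at a node, including the one from its parent, and verify (1) locally. Lemma 3 ensures that the guesses are then correct.

If $\Gamma$ has an edge polymorphism, the candidate messages are listed by Proposition 1(1). Otherwise we use all nonempty relations as candidates. These relations and their chains number $2^{2^{O(n)}}\le\mathrm{rel}(O(n))$ by Proposition 1(2), so the bounds below are unaffected.

We can check that every default has a witness by using *witness bits*. For each default $d\in\chi(t)$, one bit records whether the subtree at $t$ carries a witness for $d$. This bit is determined by $t$ and the bits of its children. It must be set at the topmost node containing $d$.

**Ordinary Theories.** We record the order in which information reaches a node. This extends the local orderings of atoms used for normal programs [10, 17].

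A *snapshot* $\sigma$ at $t$ consists of a candidate message from each neighbor and a set $G_\sigma$ of defaults in $\chi(t)$, regarded as applied. By (1), it determines a relation $B(\sigma)$ on $V_t$ and an outgoing message to each neighbor. Its *view* on an edge $st$ consists of the two messages along that edge and the set $G_\sigma\cap\chi(s)$.

A *history* at $t$ is a sequence $\sigma_0,\dots,\sigma_h$ of distinct snapshots along which messages only shrink and $G_\sigma$ only grows. In $\sigma_0$, all messages are $\top$ and no default is applied. A choice of one history per node is *valid* if the following hold.

- **(H1)** On each edge, the two histories yield the same sequence of views once repetitions are deleted.
- **(H2)** At each node, $B(\sigma_h)\neq\emptyset$. If $t$ carries a justification of some $d\in G_{\sigma_h}$, then $B(\sigma_h)$ is consistent with it.
- **(H3)** If $t$ carries the prerequisite of some $d\in G_{\sigma_i}\setminus G_{\sigma_{i-1}}$, then $B(\sigma_{i-1})$ entails it.
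- **(H4)** According to the final snapshots, every default has a witness.

**Theorem 1.** Ext($\Gamma$) can be solved in time $\mathrm{ch}(O(k))\cdot\|D\|$.

*Proof.* We show that a valid choice exists if and only if $D$ has an extension.

Suppose that $G$ and $\tau$ are as in Lemma 2. For $x\in\mathbb Q$, let $X_x$ consist of the conclusions of the defaults with $\tau(d)\le x$. These defaults and the solution of (1) for $X_x$ give a snapshot at each node. Let $x$ increase and delete repetitions. By Lemma 3, the resulting histories are valid.

Conversely, take a valid choice. We assign strictly increasing rational times to the steps of each history, starting arbitrarily at the root. Let $s$ be a child of $t$. By (H1), the steps of $s$ that change the view on $st$ correspond, in order, to the steps of $t$ that change it. Give corresponding steps the same time. Since $\mathbb Q$ is dense and has no endpoints, the other steps of $s$ can be timed so that their order is respected.

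Let $\sigma_t(x)$ be the snapshot reached at $t$ by time $x$. For every $x$, adjacent nodes now have the same view on their edge. The nodes containing a default $d$ are connected, so they agree on whether $d$ is applied and on the time $\tau(d)$ at which this happens. This defines $G$ and $\tau$.

At each time $x$, the messages solve (1) for $X_x$. By Lemma 3, $B(\sigma_t(x))$ is the projection of the models of $X_x$. For large $x$, (H2) and (H4) give conditions 1 and 2 of Lemma 2. For $x$ just below $\tau(d)$, (H3) gives condition 3.

It remains to count histories. Encode a snapshot as a product of its at most three messages and one binary factor for each default in the bag. That factor is equality if the default is applied and $A^2$ otherwise. After padding with unconstrained coordinates, distinct histories become distinct chains in $L_{5w}$. So a node has at most $\mathrm{ch}(5w)$ histories, and they can be listed by depth-first search.

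With witness bits, all conditions involve only a node and its children. Bottom-up DP therefore takes time $(2^w\mathrm{ch}(5w))^{O(1)}\le\mathrm{ch}(O(k))$ per node. ∎

**Disjunctive Theories.** Here we have to exclude all smaller sets $Y$. As in [12], each candidate is stored together with a set of counter-candidates.

**Theorem 2.** DExt($\Gamma$) can be solved in time $2^{\mathrm{rel}(O(k))}\cdot\|D\|$. The extensions can be counted with the same number of arithmetic operations.

*Proof.* A *label* at $t$ consists of the incoming messages, a bit stating whether $t$ carries a member of $X$, and the witness bits for $(X,X)$. We require (1), $B_t\ne\emptyset$, and the conditions on witness bits. We also require that a conclusion carried by $t$ belongs to $X$ exactly if $B_t$ entails it. By Lemma 3, the valid labelings correspond bijectively to the satisfiable full sets $X$ that meet condition 1 of Lemma 1.

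A *counter-label* describes a set $Y\subseteq X$ in the same way, with witness bits for $(Y,X)$. The status of a justification is read from the label for $X$. One more bit records whether $Y$ and $X$ differ in the subtree. There are at most $P=\mathrm{rel}(w)^3\,2^{w+2}$ labels, and at most $P$ counter-labels.

To each valid labeling of the subtree at $t$ we associate a *row* $(\ell,\Lambda)$. Here $\ell$ is its label at $t$, and $\Lambda$ is the set of counter-labels at $t$ that extend to a valid counter-labeling of the subtree. The set $\Lambda$ is determined by $\ell$ and the rows at the children. We can therefore compute, bottom up, the number of labelings with each row, using $(P2^P)^{O(1)}\le2^{\mathrm{rel}(O(k))}$ operations per node.

By Lemma 1, the extensions correspond to the labelings whose row at the root contains no counter-label with the difference bit set. ∎

## 5 Matching Lower Bounds

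We reduce from Clique, which asks whether a graph with vertices $0,\dots,N-1$ has a clique of size $r\le N$. We read FPT ≠ W[1] as the statement that no algorithm solves Clique in time $f(r)N^{O(1)}$, for any function $f$, computable or not. We may assume that $r\ge2$, that the graph has an edge, and that $N$ is large. A bound $o(k)$ stands for a function $g$ with $g(k)/k\to0$, which we may take to be nondecreasing.

Both reductions guess a clique in separate parts of the theory and then compare the guesses through few variables. The next lemma supplies the relations for these comparisons.

**Lemma 5 (⋆).** There is a constant $c$ such that, for every large $M$, each of the following can be computed in time $M^{O(1)}$, with tables and defining $\Gamma$-formulas:

1. a number $n$ with $\mathrm{ch}(\lfloor n/c\rfloor)\le M$, and $M$ distinct chains of equal length in $L_n$;
2. a number $n$ with $\mathrm{rel}(\lfloor n/c\rfloor)\le M$, and $M$ pairwise incomparable members of $L_n$ that share a tuple.

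In both cases $|A|^n\le M^{O(1)}$, and $n\to\infty$ as $M\to\infty$.

**Atoms.** Let $\lambda(\bar v)$ apply all relations of $\Gamma$ to pairwise distinct variables. Let $\mu(\bar v)$ say that all these variables are equal. Both formulas are satisfiable. Their conjunction is not, because $\Gamma$ is nontrivial. We write $\bot$ for a fixed copy of $\lambda\wedge\mu$.

An *atom* $p$ is a copy of $\lambda$ on fresh variables, and $\mathsf{not}\,p$ is the copy of $\mu$ on the same variables. In both reductions, every conclusion is an atom, is $\bot$, or uses only variables that belong to no atom.

Satisfiable formulas on disjoint variables do not affect each other's consequences, and $\lambda$ is not valid. Hence a satisfiable set of conclusions entails $p$ exactly if it contains $p$, and it is consistent with $\mathsf{not}\,p$ exactly if it does not contain $p$. The default $\top:\mathsf{not}\,p\,/\bot$ thus rules out extensions without $p$.

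Every atom $p$ in an extension $E$ is *supported*: it is a conclusion of a default whose prerequisite is in $E$ and whose justifications are consistent with $E$. Otherwise, the conclusions in $E$ other than $p$ would generate a smaller $E$-closed set.

**Selectors and Tests.** A *selector* with options $1,\dots,m$ has its own atoms $q_o,a_o$ for $o\le m$ and the defaults
$$\top/q_1,\qquad q_o:\mathsf{not}\,q_{o+1}\,/\,a_o,\qquad q_o:\mathsf{not}\,a_o\,/\,q_{o+1}\quad(o<m),\qquad q_m/a_m .$$
No other default will have these atoms as conclusions. *Choosing* $o$ means that the atoms of the selector in $E$ are exactly $q_1,\dots,q_o,a_o$.

Every extension chooses an option: take the largest $o$ with $q_o\in E$, and use support and closedness. Conversely, suppose that a consistent set $E$ generated by conclusions chooses $o$. Then $q_1,\dots,q_o,a_o$ lie in every $E$-closed set, and the selector's defaults derive nothing more from them.

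For each $i\le r$ we use a selector whose options are the vertices. For each pair $i<j$ we use a selector whose options are the ordered pairs of adjacent vertices. Two *tests* compare the first and second entry of that pair with the choices of selectors $i$ and $j$, respectively.

In a test $e$, the vertex selector is the *sender* and the pair selector is the *receiver*. We write $\mathrm{val}_e(o)$ for the vertex that an option $o$ submits to $e$. A clique of size $r$ exists if and only if some choice of options passes all $r(r-1)$ tests.

We call the variables outside the selectors the *hub*. Each default will use only the hub and the atoms $q_o,a_o,q_{o+1}$ for one option $o$. Form a path of bags, one per option, each holding the hub and the variables of these atoms. Repeat each bag once for every default assigned to it, and add that default. This shows that the treewidth is at most the size of the hub plus $O(1)$.

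**Ordinary Theories.** The sender and the receiver each hold a chain and descend it in turns. The derivation gets stuck unless the two chains are equal.

**Theorem 3.** Let $\Gamma$ be nontrivial. Unless FPT = W[1], Ext($\Gamma$) cannot be solved in time $\mathrm{ch}(o(k))\cdot\|D\|^{O(1)}$.

*Proof.* Lemma 5(1) with $M=N$ gives distinct chains $K_v^0\supsetneq\dots\supsetneq K_v^h$ in $L_n$, one for each vertex $v$. For each test $e$, take fresh $n$-tuples of variables $\bar z,\bar z'$ and an atom $\mathit{ok}_e$. Add the default $\top:\mathsf{not}\,\mathit{ok}_e\,/\bot$. For each option $o$ of the sender, with $u=\mathrm{val}_e(o)$, add
$$a_o\wedge K_u^{i-1}(\bar z')\;/\;K_u^{i}(\bar z)\quad(1\le i\le h),\qquad a_o\wedge K_u^h(\bar z')\;/\;\mathit{ok}_e .$$
For each option $o$ of the receiver, with $v=\mathrm{val}_e(o)$, add
$$a_o\wedge K_v^{i}(\bar z)\;/\;K_v^{i}(\bar z')\quad(1\le i\le h).$$

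Suppose that a choice passes all tests. Let $E$ be generated by its selector atoms and, for each test $e$ with common value $u$, by $K_u^h(\bar z)$, $K_u^h(\bar z')$, and $\mathit{ok}_e$. Then $E$ is consistent and $E$-closed. Every $E$-closed set contains the selector atoms, and hence successively $K_u^1(\bar z),K_u^1(\bar z'),K_u^2(\bar z),\dots,\mathit{ok}_e$. So $E$ is an extension.

Conversely, let $E$ be an extension, and suppose that its choice submits $u\ne v$ to a test $e$. The two chains are distinct and equally long, so some $K_u^i$ does not occur in the chain of $v$. Let $j$ be largest with $K_u^i\subseteq K_v^j$. Then $K_v^j\not\subseteq K_u^i$.

Let $F$ be generated by $K_u^i(\bar z)$, $K_v^j(\bar z')$, and the conclusions in $E$ that do not belong to test $e$. We check that $F$ is $E$-closed.

- A receiver default of $e$ with prerequisite in $F$ has index at most $j$, so its conclusion is in $F$.
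- If $K_u^{l}(\bar z')\in F$, then $l<i$. So a sender default of $e$ with prerequisite in $F$ has a conclusion $K_u^{l+1}(\bar z)$ with $l+1\le i$, which is in $F$.
- The default $\top:\mathsf{not}\,\mathit{ok}_e\,/\bot$ is blocked, since $\mathit{ok}_e\in E$.
- On the formulas of all other defaults, $F$ agrees with $E$.

The theory is ordinary, so $E\subseteq F$. But $\mathit{ok}_e\notin F$, a contradiction.

The theory is computed in time $N^{O(1)}$ and has treewidth $k=O(r^2n)$. Let $g(k)=o(k)$. Once $N$ exceeds a threshold depending on $r$, we have $g(k)\le\lfloor n/c\rfloor$, and so $\mathrm{ch}(g(k))\le N$. An algorithm as in the statement would therefore solve Clique in time $f(r)N^{O(1)}$. ∎

**Disjunctive Theories.** Now minimality carries out all the comparisons, one bit at a time. A relation only has to name a test and a bit position. We use the saturation technique of Eiter and Gottlob [9]. The idea of letting a universal choice address the item to be checked comes from [11, 20].

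**Theorem 4.** Let $\Gamma$ be nontrivial. If DExt($\Gamma$) can be solved in time $2^{\mathrm{rel}(o(k))}\cdot\|D\|^{O(1)}$, then FPT = W[1] and $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$. This holds even for theories in which only one default has several conclusions.

*Proof.* An *address* is a pair $(e,j)$ of a test and a bit position. There are $M=r(r-1)\lceil\log_2N\rceil$ addresses. Lemma 5(2) gives relations $R_1,\dots,R_M$ in $L_n$, which we also index by addresses. Take one $n$-tuple of variables $\bar z$ and atoms $s_0,s_1,t_0,t_1,\mathit{ok}$. Add the following defaults to the selectors.

- **(D1)** $\top\,/\,R_1(\bar z)\mid\dots\mid R_M(\bar z)$.
- **(D2)** $a_o\wedge R_{(e,j)}(\bar z)\,/\,s_b$ for each address $(e,j)$ and each option $o$ of the sender of $e$, where $b$ is bit $j$ of $\mathrm{val}_e(o)$. The receiver has the same defaults with $t_b$ in place of $s_b$.
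- **(D3)** $s_b\wedge t_b\,/\,\mathit{ok}$ for $b\in\{0,1\}$.
- **(D4)** $\mathit{ok}\,/\,R_i(\bar z)$ for all $i\le M$.
- **(D5)** $\top:\mathsf{not}\,\mathit{ok}\,/\,\bot$.

Suppose that a choice passes all tests. Let $E$ be generated by its selector atoms, $\mathit{ok}$, all $R_i(\bar z)$, and the conclusions of (D2) for the chosen options. The set $E$ is consistent because the $R_i$ share a tuple, and it is $E$-closed.

Any $E$-closed set contains the selector atoms and, by (D1), some $R_{(e,j)}(\bar z)$. Since test $e$ is passed, it contains $s_b$ and $t_b$ for the same $b$. By (D3), (D4), and (D2), it then contains all of $E$. So $E$ is an extension.

Conversely, let $E$ be an extension. By (D5) and (D4), it contains $\mathit{ok}$ and every $R_i(\bar z)$. Suppose that its choice fails a test $e$. Then some bit $j$ equals $b$ at the sender and $1-b$ at the receiver. Let $F$ be generated by the selector atoms of $E$ together with $R_{(e,j)}(\bar z)$, $s_b$, and $t_{1-b}$. We have $F\subseteq E$ by (D2), and $\mathit{ok}\notin F$.

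By incomparability, $F$ contains no other $R_i(\bar z)$. So $F$ satisfies (D1) and (D2), as well as the selector defaults. It contains no prerequisite of (D3) or (D4), and (D5) is blocked by $E$. Thus $F$ is $E$-closed, which contradicts the minimality of $E$.

The reduction takes time $N^{O(1)}$, and the treewidth is $k\le n+O(1)$. Let $g(k)=o(k)$ and fix an integer $p$. For large $M$ we have $p\,g(k)\le\lfloor n/c\rfloor$, so Lemma 4(1) gives $\mathrm{rel}(g(k))\le M^{1/p}$. The assumed algorithm therefore solves Clique in time $O(2^{M^{1/p}})\cdot N^{O(1)}$ for every $p$.

For $p=2$ this is at most $2^{r^2}N^{O(1)}$, since $\sqrt M\le r^2+\lceil\log_2N\rceil$. The second consequence follows because $M\le N^3$ and Clique is NP-complete. ∎

**Consequences.** We can now read off the height of the tower.

**Corollary 1.** Let $\Gamma$ be nontrivial. The following upper bounds on the dependence on $k$ hold with a linear factor $\|D\|$. The lower bounds allow any polynomial factor and assume FPT ≠ W[1].

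1. If $\Gamma$ has an $m$-edge polymorphism, then Ext($\Gamma$) admits $2^{O(k^m)}$ but not $2^{o(k\log k)}$, and DExt($\Gamma$) admits $2^{2^{O(k^m)}}$ but not $2^{2^{o(k\log k)}}$.
2. Otherwise, Ext($\Gamma$) admits $2^{2^{O(k)}}$ but not $2^{2^{o(k)}}$, and DExt($\Gamma$) admits $2^{2^{2^{O(k)}}}$ but not $2^{2^{2^{o(k)}}}$.

In the same sense, the bounds in Section 1 for affine, Krom, Horn, and arbitrary propositional theories hold for quantifier-free formulas given without tables.

*Proof.* Insert Lemma 4, Proposition 1, and Example 2 into Theorems 1–4.

For the last claim, note that the algorithms read only tables and that clauses of length three define every Boolean relation. In the reductions, take $\lambda=v$ and $\mu=\neg v$. An affine or Krom table of arity $n$ can be converted into a linear system or a 2-CNF in time $2^{O(n)}\le M^{O(1)}$. For Horn theories, use the negative clauses of Example 2 as the formulas $\varphi_T$ in the proof of Lemma 5. ∎

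**Corollary 2.** Consider propositional theories whose formulas are Horn CNFs and in which only one default has several conclusions. Deciding the existence of an extension is NP-complete. It can be done in time $2^{2^{2^{O(k)}}}\|D\|$ but, unless FPT = W[1], not in time $2^{2^{2^{o(k)}}}\|D\|^{O(1)}$.

*Proof.* The reduction of Theorem 4 is polynomial and, as just explained, can produce such theories. It remains to show membership in NP.

Guess $X$ and put $E=\mathrm{Th}(X)$. Horn entailment is in P, so we can check that $X$ is satisfiable and full and meets condition 1 of Lemma 1. Let $d$ be the disjunctive default. For each conclusion of $d$ that lies in $X$, form the ordinary theory in which $d$ keeps only that conclusion. If there is none, delete $d$.

In each of these theories, compute the least $E$-closed set by applying defaults in rounds. The resulting sets lie in $E$ and are $E$-closed for $D$. Every subset of $E$ that is $E$-closed for $D$ contains one of them. So $E$ is an extension exactly if they all equal $E$. ∎

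Propositional Ext and DExt are polynomially equivalent, but no translation can keep the treewidth small.

**Corollary 3.** Unless FPT = W[1], no polynomial-time reduction from propositional DExt to propositional Ext maps treewidth $k$ to treewidth $2^{o(k)}$.

*Proof.* Together with Theorem 1, such a reduction would contradict Corollary 2. ∎

## 6 Conclusion

For every nontrivial finite constraint language, and assuming FPT ≠ W[1], we have determined the cost of extension existence up to a constant factor in the treewidth. For Reiter's defaults it is the number of chains of definable relations. For disjunctive defaults it is exponential in the number of such relations. Horn formulas are as expensive as arbitrary propositional formulas in this respect, whereas Krom and affine formulas save one exponential.

Some questions remain. For general $\Gamma$, our reductions use existential quantifiers inside formulas, and the bound variables are not vertices of the graph. We have not classified quantifier-free theories over arbitrary finite domains. We have also not determined the constants hidden in $O(k)$. Finally, for languages with an edge polymorphism, sharper estimates of $\mathrm{rel}$ and $\mathrm{ch}$ would translate directly into sharper running-time bounds.

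## References

1. A. Achilleos, M. Lampis, V. Mitsou. Parameterized modal satisfiability. *Algorithmica* 64, 2012.
2. L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.* 20, 2018.
3. J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. Amer. Math. Soc.* 362, 2010.
4. O. Beyersdorff, A. Meier, M. Thomas, H. Vollmer. The complexity of reasoning for fragments of default logic. *J. Logic Comput.* 22, 2012.
5. S. Bova, H. Chen, M. Valeriote. Generic expression hardness results for primitive positive formula comparison. arXiv:1205.5745.
6. P. Chapdelaine, M. Hermann, I. Schnoor. Complexity of default logic on generalized conjunctive queries. *LPAR*, 2007.
7. T. Dent, K. Kearnes, Á. Szendrei. An easy test for congruence modularity. *Algebra Universalis* 67, 2012.
8. F. Dias, Y. Lima. Limits and constants of OpenAI's claimed ETH refutation. arXiv:2611.00517.
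9. T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15, 1995.
10. J. K. Fichte, M. Hecher. Treewidth and counting projected answer sets. *LPNMR*, 2019.
11. J. K. Fichte, M. Hecher, A. Pfandler. Lower bounds for QBFs of bounded treewidth. *LICS*, 2020.
12. J. K. Fichte, M. Hecher, I. Schindler. Default logic and bounded treewidth. *LATA*, 2018. arXiv:1706.09393.
13. F. Foucaud, E. Galby, L. Khazaliya, S. Li, F. Mc Inerney, R. Sharma, P. Tale. Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. *ICALP*, 2024.
14. M. Gelfond, V. Lifschitz, H. Przymusinska, M. Truszczyński. Disjunctive defaults. *KR*, 1991.
15. G. Gottlob. Complexity results for nonmonotonic logics. *J. Logic Comput.* 2, 1992.
16. H. P. Gumm. Geometrical methods in congruence modular algebras. *Mem. Amer. Math. Soc.* 45, 1983.
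17. M. Hecher. Treewidth-aware reductions of normal ASP to SAT: is normal ASP harder than SAT after all? arXiv:2210.03553.
18. P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.* 39, 2010.
19. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.
20. M. Lampis, V. Mitsou. Treewidth with a quantifier alternation revisited. *IPEC*, 2017.
21. D. Marx, V. Mitsou. Double-exponential and triple-exponential bounds for choosability problems parameterized by treewidth. *ICALP*, 2016.
22. A. Meier, J. Schmidt, M. Thomas, H. Vollmer. On the parameterized complexity of default logic and autoepistemic logic. arXiv:1110.0623.
23. H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.
24. R. Reiter. A logic for default reasoning. *Artif. Intell.* 13, 1980.
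25. M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

## A Finite Descriptions of Extensions

*Proof of Lemma 1.* Let $F$ be $E$-closed, and let $Y$ be the set of conclusions in $F$. Then $Y$ is full and $\mathrm{Th}(Y)\subseteq F$. The set $\mathrm{Th}(Y)$ is again $E$-closed, since it contains the same conclusions as $F$ and no additional prerequisites. So only sets $\mathrm{Th}(Y)$ with $Y$ full matter for minimality.

On full sets, the map $Y\mapsto\mathrm{Th}(Y)$ is an order embedding. For full $Y$, the set $\mathrm{Th}(Y)$ is $\mathrm{Th}(X)$-closed exactly if every default has a $(Y,X)$-witness. The lemma follows. ∎

*Proof of Lemma 2.* Given $G$ and $\tau$, put $E=\mathrm{Th}(X)$. By condition 1, $E$ is consistent and $E$-closed. By conditions 2 and 3 and induction along $\tau$, every $E$-closed set contains $X$. So $E$ is an extension.

Conversely, let $E$ be an extension. Apply, in rounds, the defaults whose justifications are consistent with $E$ and whose prerequisites follow from the conclusions of earlier rounds. This generates the least $E$-closed set, which is $E$. Let $G$ be the set of applied defaults, and let $\tau(d)$ be the first round in which $d$ is applied. ∎

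## B Proofs of the Counting Bounds

*Proof of Lemma 4.* Different partitions of the coordinates give different conjunctions of equalities, so $\mathrm{rel}(n)\ge2^{\Omega(n\log n)}$. Every member of $L_n$ ends some chain, so $\mathrm{rel}(n)\le\mathrm{ch}(n)$. A chain of arbitrary nonempty relations has length below $|A|^n$ and is determined by the last position at which each tuple is present. This gives the bound $2^{2^{O(n)}}$.

(1) The map $(R,S)\mapsto R\times S$ is injective on nonempty relations. Two chains $(R^i)_{i\le h}$ in $L_a$ and $(S^j)_{j\le l}$ in $L_b$ can be recovered from the chain
$$R^0\times A^b,\ \dots,\ R^h\times A^b,\ R^h\times S^1,\ \dots,\ R^h\times S^l.$$

(2) Let $q=\binom{|A|+1}2$. Identifying two of the first $|A|+1$ coordinates of $R\in L_{n+1}$ gives $q$ *minors* in $L_n\cup\{\emptyset\}$. Every tuple repeats a value on these coordinates, so the minors determine $R$. Hence $\mathrm{rel}(n+1)\le(\mathrm{rel}(n)+1)^q$.

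Let $H$ be the greatest length of a chain in $L_n$. Counting subchains gives $2^H\le\mathrm{ch}(n)$. Each step of a chain in $L_{n+1}$ changes some minor, so its length is at most $H'=q(H+1)$. Given this length, each of the $q$ sequences of minors is determined by its chain of nonempty values and the set of steps at which it changes. Therefore
$$\mathrm{ch}(n+1)\le(H'+1)\big(2^{H'}\mathrm{ch}(n)\big)^q\le\mathrm{ch}(n)^{O(1)}.\qquad∎$$

We next recall a standard construction. For a nonempty set $G=\{g_1,\dots,g_p\}\subseteq A^n$, let
$$\langle G\rangle=\{f(g_1,\dots,g_p)\mid f\text{ is a }p\text{-ary polymorphism}\}.$$
This relation has a *canonical formula* with $2^{O(p)}+n$ conjuncts. The formula has a bound variable for the value of $f$ at each point of $A^p$, states that $f$ is a polymorphism, and equates each free variable with the appropriate value. Polymorphisms preserve all definable relations, so $\langle G\rangle$ is the least member of $L_n$ containing $G$.

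Let $\Gamma^*$ be $\Gamma$ together with all one-element unary relations. Its polymorphisms are the *idempotent* polymorphisms of $\Gamma$, those with $f(a,\dots,a)=a$ for all $a$. Edge operations are idempotent. We use three published results.

- **(F1)** [3, 18] Suppose that $\Gamma$ has an $m$-edge polymorphism. Then satisfiability of $\Gamma^*$-formulas is in P. Moreover, relations $R\subseteq R'$ in $L_n$ are equal if they have the same forks and the same projections onto all sets of fewer than $m$ coordinates. A *fork* is a triple $(i,a,b)$ such that two tuples of the relation agree before position $i$ and have $a$ and $b$ at position $i$.
- **(F2)** [2, 3] If the polymorphism algebra of a finite language on a finite domain generates a congruence modular variety, then the language has an edge polymorphism.
- **(F3)** [16] A variety is congruence modular if all its algebras satisfy the *Shifting Lemma*: for congruences $\rho,\sigma,\theta$ with $\rho\cap\sigma\subseteq\theta$, if $a\,\rho\,a'$, $c\,\rho\,c'$, $a\,\sigma\,c$, $a'\,\sigma\,c'$, and $a\,\theta\,a'$, then $c\,\theta\,c'$.

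The next lemma shows that a language without an edge polymorphism can imitate the negative clauses of Example 2 by short formulas. Composing relations in series to exploit non-modularity is an idea of Bova, Chen, and Valeriote [5]. The identities below are of the kind studied in [7]. Families of sets of equal size play a related role in [13].

**Lemma 6.** Suppose that $\Gamma$ has no edge polymorphism, and let $\ell\ge2$ be even. For the sets $T\subseteq\{1,\dots,\ell\}$ of size $\ell/2$, we can construct $\Gamma$-formulas $\varphi_T$ on a common tuple of $|A|^2\ell+|A|$ variables such that:

1. each $\varphi_T$ has $O(\ell)$ conjuncts and bound variables;
2. the formulas have a common model;
3. for each $T$, some tuple falsifies $\varphi_T$ and satisfies all the others.

*Proof.* Regard binary operations as tuples in $A^{A^2}$, and let $x,y$ be the two projections. Define
$$Q=\{\,(t(x,x,x,y,y),\ t(x,x,y,x,y),\ t(y,x,y,x,y))\mid t\text{ is a 5-ary polymorphism of }\Gamma^*\}.$$
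This relation has a canonical $\Gamma^*$-formula of constant size. Taking projections for $t$ shows that
$$(x,x,y),\ (x,x,x),\ (x,y,y),\ (y,x,x),\ (y,y,y)\in Q.\tag{2}$$

*Claim.* There is no sequence $x=b_0,b_1,\dots,b_p=y$ with $(y,b_{i-1},b_i)\in Q$ for all $i$.

Suppose there is. Then there are idempotent polymorphisms $t_i$ such that the identities
$$t_i(x,x,x,y,y)=y,\quad t_i(x,x,y,x,y)=b_{i-1}(x,y),\quad t_i(y,x,y,x,y)=b_i(x,y)$$
hold in the variety generated by the polymorphism algebra of $\Gamma^*$. Take congruences and elements as in the hypothesis of the Shifting Lemma, and put
$$u_i=t_i(a,a,a',c,c'),\qquad v_i=t_i(a',a,a',c,c').$$
Then $u_i\,\theta\,v_i$. Modulo $\rho$, both elements equal $t_i(a,a,a,c,c)=c$, and by idempotence so does every $b_j(c,c')$. Modulo $\sigma$, they equal $b_{i-1}(c,c')$ and $b_i(c,c')$, respectively. Since $\rho\cap\sigma\subseteq\theta$, we obtain
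$$b_{i-1}(c,c')\;\theta\;u_i\;\theta\;v_i\;\theta\;b_i(c,c').$$
Hence $c\,\theta\,c'$. By (F3) and (F2), the language $\Gamma^*$ has an edge polymorphism, and so does $\Gamma$. This contradiction proves the claim.

Let $z_1,\dots,z_\ell$ be disjoint $|A|^2$-tuples of variables. For $T=\{i_1,\dots,i_p\}$, consider the $\Gamma^*$-formula
$$\exists u_0\dots u_p\ \Big(u_0=x\ \wedge\ u_p=y\ \wedge\ \bigwedge_{j=1}^{p}Q(z_{i_j},u_{j-1},u_j)\Big).$$
When every $z_i$ has value $x$ or $y$, this formula holds exactly if $z_i=x$ for some $i\in T$. One direction follows from (2) and the other from the claim. So setting all $z_i=x$ satisfies all these formulas. Setting $z_i=y$ for $i\in T$ and $z_i=x$ otherwise falsifies only the formula for $T$.

Finally, add a free variable $c_a$ for each $a\in A$, and replace each condition $v=a$ by $v=c_a$. This gives the $\Gamma$-formula $\varphi_T$. Extending the assignments above by $c_a=a$ yields properties 2 and 3. ∎

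*Proof of Proposition 1.* (1) By (F1), each step of a chain removes a fork, or removes a tuple from a projection onto fewer than $m$ coordinates. So chains have length at most $H=O(n^{m-1})$. In a maximal chain, the smallest relation is generated by one tuple, and every other relation is generated by the next smaller one and one more tuple. Hence there are $2^{O(nH)}$ maximal chains, each with at most $2^H$ subchains. This gives $\log\mathrm{ch}(n)=O(n^m)$.

To list $L_n$, we store each relation found together with a minimal nonempty generating set $G$. Distinct nonempty subsets of $G$ generate distinct relations, so $2^{|G|}\le\mathrm{rel}(n)+1$. Start with the relations generated by one tuple. For each stored $G$ and each $g\in A^n$, compute $\langle G\cup\{g\}\rangle$. If this relation is new, delete redundant generators and store it. The search reaches all of $L_n$.

Every canonical formula used has size $\mathrm{rel}(n)^{O(1)}$. Its table is found by $|A|^n\le\mathrm{rel}(n)^{O(1)}$ calls to the algorithm of (F1). So the total time is $\mathrm{rel}(n)^{O(1)}$.

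(2) By Lemma 6, different sets of formulas $\varphi_T$ have different nonempty sets of models. Thus $\mathrm{rel}(|A|^2\ell+|A|)\ge2^{\binom{\ell}{\ell/2}}$. Monotonicity and the upper bound of Lemma 4 finish the proof. ∎

## C Construction of the Chains and Antichains

*Proof of Lemma 5.* First suppose that $\Gamma$ has an edge polymorphism. Let $F=\mathrm{ch}$ for part 1 and $F=\mathrm{rel}$ for part 2. Let $n$ be least with $F(n)\ge M^2$. For large $M$, Lemma 4 gives
$$|A|^{4n}\le F(n)\le M^{c}$$
with an integer constant $c$. Lemma 4(1) then gives $F(\lfloor n/c\rfloor)\le M$. By Proposition 1(1), we can find $n$ and list $L_n$ in time $M^{O(1)}$. For part 1, we also list the chains by depth-first search.

For part 1, group the chains by their length. For part 2, group the relations by their cardinality and their lexicographically first tuple. In both cases there are at most $|A|^{2n}\le\sqrt{F(n)}$ groups, so some group has at least $\sqrt{F(n)}\ge M$ members. Distinct relations of equal cardinality are incomparable.

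Now suppose that $\Gamma$ has no edge polymorphism. Apply Lemma 6 with the least even $\ell$ such that $\binom\ell{\ell/2}\ge2\lceil\log_2M\rceil$. The arity is $n=O(\log\log M)$. By Lemma 4, a suitable constant $c$ satisfies
$$\mathrm{rel}(\lfloor n/c\rfloor)\le\mathrm{ch}(\lfloor n/c\rfloor)\le M.$$
Among the formulas $\varphi_T$, select distinct formulas $\varphi_{j,b}$ for $1\le j\le\lceil\log_2M\rceil$ and $b\in\{0,1\}$. For $0\le v<M$ with bits $v_j$, let $R_v$ be the relation defined by $\bigwedge_j\varphi_{j,v_j}$.

These relations share a tuple. If $u_j\ne v_j$, then the tuple that falsifies only $\varphi_{j,v_j}$ lies in $R_u\setminus R_v$. So the relations are pairwise incomparable, which gives part 2. The chains $A^n\supsetneq R_v$ give part 1. Each $\varphi_T$ has $O(\log\log M)$ variables in total, so all tables can be computed by exhaustive search.

In every case $M\le\mathrm{ch}(n)$, and therefore $n\to\infty$ as $M\to\infty$. ∎
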